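# How Far Can Prediction and Correction Go? Tight Black-Box Bounds for Temporal Batching of Slowly Varying Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based dynamic graph neural networks (MDGNNs) process events in temporal batches, so an event may read a memory that misses earlier events of its own batch. PRES (Su, Zou & Wu, 2024) repairs this by predicting and correcting the memory. We determine how much such repairs can achieve in the worst case. In our model, the memory module is a black box whose increments have size and Lipschitz constant at most $h$, each node has at most $T\le 1/h$ events, and the memory dimension is at least a constant times the logarithm of the numbers of events and calls.

We first show that a scheme which, like PRES, evaluates each event only with its own batch improves on plain batching with summed updates by at most a constant factor. We then allow arbitrary schedules, with a number of calls per event that lies between integers $c\ge1$ and $c+1$ and is bounded away from both. For balanced streams with $K\ge\log_2T$ sufficiently large batches, $\Theta(K)$ rounds and $hT=1$, the optimal memory error is $\Theta(K^{-c})$ for deterministic schemes and $\Theta(T^{-(c+1)/2}K^{-c/2})$ for randomized ones. In particular, with 1.5 calls per event, a randomized scheme reaches in $O(\log T)$ rounds an accuracy for which deterministic schemes need $\Omega(T)$ rounds.

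## 1 INTRODUCTION

An MDGNN such as JODIE (Kumar et al., 2019) or TGN (Rossi et al., 2020) stores a vector for every node and updates it whenever that node takes part in an event. To use parallel hardware, consecutive events are grouped into temporal batches and evaluated together. Dependencies inside a batch are then lost. Su et al. (2024) call this *temporal discontinuity*.

Their method, PRES, encourages the memory to change slowly, extrapolates it from its history, and blends the extrapolation with the batched result. It allows batches up to four times larger in their experiments. Their Proposition 1 says that the correction does not increase the memory error when the memory follows a linear model with Gaussian noise. It gives no rate. It also leaves open whether a better predictor, or a few more evaluations per event, could gain much more.

This paper answers these questions for a slowly varying black-box memory with fixed parameters. Let each event move a memory by at most $h$. Let each node have at most $k$ events in each of $K$ batches, put $T=kK$, and assume $hT\le1$. Our contributions are as follows.

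- **A limit for the design of PRES.** If every event is evaluated only with its own batch, then in logarithmic dimension the minimax error is of order $h^2$ times a count of pending events (Theorem 1). Plain batching with summed updates attains it, on every stream and every partition into at least two batches.

- **Lower bounds for all schedules.** We bound the error of every scheme in terms of its rounds and its calls per event. Theorem 2 treats deterministic schemes in logarithmic dimension. Theorem 3 treats randomized schemes in constant dimension.

- **A matching method.** Revisiting a geometrically graded random sample of events attains the randomized bound on balanced streams, where each node has exactly $k$ events per batch (Theorem 4). At equal cost, it can use exponentially fewer rounds than any deterministic scheme (Corollary 2).

The table gives the minimax errors on balanced streams, under the conditions of Theorem 1 and Corollary 1.

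| Schemes | Calls per event | Minimax error |
|---|---|---|
| Each event evaluated only with its own batch | At least 1, polynomially many | $\Theta(hT\cdot hk)$ |
| Deterministic, $\Theta(K)$ rounds | Strictly between $c$ and $c+1$ | $\Theta(hT\,(hk)^c)$ |
| Randomized, $\Theta(K)$ rounds | Strictly between $c$ and $c+1$ | $\Theta(h\sqrt T\,(h\sqrt k)^c)$ |

## 2 RELATED WORK

**Temporal Discontinuity.** After PRES, Zhou & Ren (2025) regularized a batch-dependent Lipschitz bound, and Gharwi et al. (2026) learned to reconstruct the missing intra-batch state. Zhang et al. (2026) bound the error of batched inference from above, under Lipschitz and bounded-step assumptions similar to ours. These works study particular schemes. We know of no earlier lower bound that applies to all correction schemes.

**Parallel and Randomized Time Integration.** Parareal (Lions et al., 2001) and Picard- or Newton-type methods (Gonzalez et al., 2025; Lu et al., 2026) evaluate a recurrence by repeated parallel sweeps. Our deterministic upper bound is Picard iteration, pipelined as in Christlieb et al. (2010), and is not new. Our contribution there is its optimality.

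Randomization is known to help for differential equations that are irregular in time (Kruse & Wu, 2017). Its sequential query complexity was studied by Heinrich & Milla (2008), and Lin & Zhou (2026) use a Monte Carlo coarse solver within Parareal. Our randomized method borrows control variates (Johnson & Zhang, 2013) and graded sample sizes from multilevel methods (Giles, 2008; E et al., 2021). We arrange them to limit rounds and calls per event simultaneously.

**Oracle Lower Bounds.** Functions that vanish at the queried points and tables of random signs are classical tools (Traub et al., 1988), as are nested hidden directions for parallel algorithms (Nemirovski, 1994). Our constructions use nesting to force nearly every event to receive $c+1$ separate calls before it is fully known, although the scheme has far more than $c$ rounds.

## 3 PRELIMINARY AND BACKGROUND

**Event Streams.** There are $N$ nodes and $M$ chronologically ordered events, each with two distinct endpoints. An *incidence* $a=(e,i)$ is an event together with one of its endpoints, and $\bar a$ is the other incidence of $e$. We write $a'\prec a$ if $a'$ belongs to the same node and an earlier event. The mean number of events per node is $\bar T=2M/N$.

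The stream is split into consecutive batches $B_1,\dots,B_K$, and each node has at most $k$ events in each batch. Put $T=kK$. The stream is *balanced* if each node has exactly $k$ events in each batch. In that case $\bar T=T$ and the batch size is $Nk/2$.

**Memory Module.** Memories lie in Euclidean $\mathbb R^d$ and start at zero. A *module* is a family of maps $F_a:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ satisfying

$$\|F_a(x,y)\|\le1,\qquad \|F_a(x,y)-F_a(x',y')\|\le\max\{\|x-x'\|,\|y-y'\|\}.$$

The map $F_a$ combines the message function, the memory updater and the features of the event. Sequential processing gives

$$x_a=h\sum_{a'\prec a}v_{a'},\qquad v_a=F_a(x_a,x_{\bar a}),\qquad s_a=x_a+hv_a .$$

Thus $x_a$ and $s_a$ are the memories before and after the event. Small $h$ describes the slowly changing memory that the smoothing objective of PRES encourages.

**Assumption 1.** Throughout, $\tau:=hT\le1$.

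### 3.1 Schemes and Pending Events

**Definition 1 (Scheme).** A *call* names an event and trial memories $q_a,q_{\bar a}$. It returns $F_a(q_a,q_{\bar a})$ and $F_{\bar a}(q_{\bar a},q_a)$. A *scheme* knows $h$ and all endpoints and timestamps, but accesses $F$ only through calls. It submits finitely many calls in each of $R\ge1$ rounds, may compute arbitrarily between rounds, and outputs estimates $\hat s_a$. Its *cost* is at most $w$ if it makes at most $wM$ calls in expectation on every module. Its *error* is

$$\sup_F\max_a\big(\mathbb E\|\hat s_a-s_a\|^2\big)^{1/2}.$$

**Definition 2 (Single-Visit Scheme).** A scheme is *single-visit* if it has $K$ rounds and calls only events of $B_m$ in round $m$.

One epoch of PRES, with its parameters fixed in advance and the most recent message used for each update, is single-visit. Its predictor uses only timestamps and previously computed memories. Another example is *plain batching*, which calls each event once at the estimated pre-batch memories and adds all the returned increments, scaled by $h$.

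Let $\operatorname{rk}(a)$ count the incidences $a'\prec a$ in the batch of $a$. Define

$$\pi_e=\max\{\operatorname{rk}(a),\operatorname{rk}(\bar a)\},\qquad \Pi=\max_i\sum_{e\ni i}\pi_e .$$

The pending set $\mathcal P(e,B)$ of Su et al. consists of the earlier events of $B$ that share a node with $e$. Hence $|\mathcal P(e,B)|/2\le\pi_e\le|\mathcal P(e,B)|$. On a balanced stream, $T(k-1)/2\le\Pi\le T(k-1)$.

## 4 THEORETICAL ANALYSIS OF TEMPORAL BATCHING

We begin with the class that contains PRES.

**Theorem 1.** *For every stream and every partition into batches:*

*(a) Plain batching has error at most $e^\tau h^2\Pi$.*

*(b) Let $0<\beta<1/2$, $W\ge1$ and $d\ge3+\beta^{-1}\ln(W/\beta)$. Every single-visit scheme, randomized or not, that makes at most $W$ calls in expectation has error at least $(1-2\beta)(1-hk)\,h^2\Pi$.*

The proof is in Appendix B. Since $hk=\tau/K$, the bounds are within a constant factor when $K\ge2$ and $\beta\le1/4$. Their ratio tends to one as $\tau,\beta\to0$. This does not contradict Proposition 1 of Su et al., because our hard module changes its drift in every batch. It shows that a guaranteed gain of more than a constant factor needs an additional assumption on the module, or a different schedule.

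We next allow any schedule. From now on, $c\ge1$ is an integer, $0<\gamma<1$, and $C$ is a sufficiently large constant depending only on $c$ and $\gamma$.

**Theorem 2.** *Let $R\le\bar T/C$ and $d\ge C\log(2M)$. On every stream, every deterministic scheme with $R$ rounds and cost at most $c+1-\gamma$ has error at least*

$$C^{-1}\,h\bar T\,(h\bar T/R)^c .$$

*If $d\ge(c+1)(c+2)T$, the bound holds even when each $F_a$ is a one-hidden-layer $\tanh$ network with $c$ hidden units.*

The proof is in Appendix C. The exponent changes only at integer costs. On balanced streams, in $O(K)$ rounds, 1.99 calls per event are no better than plain batching up to a constant factor.

**Theorem 3.** *Let $R\le\bar T/C$ and $d\ge c+1$. On every stream, every randomized scheme with $R$ rounds and cost at most $c+1-\gamma$ has error at least*

$$C^{-1}\,h\sqrt{\bar T}\,\Big(h\sqrt{\bar T/R}\Big)^c .$$

*The bound holds on average over a fixed distribution under which the maps $F_a$ are independent and identically distributed.*

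The proof is in Appendix D. The last sentence means that the bound survives when the events are stationary and their law is known.

Theorem 3 replaces each count in Theorem 2 by its square root. The next section shows that this gain can be realized on every module.

## 5 SAMPLED REVISITING METHOD

The method has two components: a refinement stage that improves provisional increments, and a pipeline of such stages.

### 5.1 Refinement Stage

A stage receives provisional increments $u_a$ and has sampling rates $p_0,\dots,p_J$. It draws independent coins $Z_e^j\sim\mathrm{Bernoulli}(p_j)$. Put $g_a^{J+1}=u_a$. For $a=(e,i)$ in batch $m$ and each *level* $0\le j\le J$, define

$$q_a^j=h\sum_{a'\prec a}g_{a'}^{\,\max\{0,\;j+1-(m-m')\}},\qquad
g_a^j=u_a+\frac{Z_e^j}{p_j}\Big(F_a(q_a^j,q_{\bar a}^j)-u_a\Big),\tag{1}$$

where $m'$ is the batch of $a'$. A call is made only when $Z_e^j=1$. The stage returns $g^0$.

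Level $j$ of batch $m$ runs in round $m+J-j$. Every estimate of level at most $J$ used in $q_a^j$ is available by round $m+J-j-1$, so this schedule is valid. A batch enters at the sparsest level and moves down one level per round.

### 5.2 Pipelining the Stages

The first stage takes $u=0$. Each later stage takes the previous output as $u$ and runs $J+1$ rounds behind its predecessor. The final estimate is $\hat s_a=h\sum_{a'\preceq a}g_{a'}^0$, using the last stage.

- The **deterministic pipeline** has $c$ stages with $J=0$ and $p_0=1$. For $c=1$ it is plain batching.
- **Sampled revisiting** puts $\gamma'=\gamma/(c+2)$, $J=\lfloor\log_2(\gamma'k)\rfloor$ and $p_j=\gamma'2^{-j}$ for $1\le j\le J$. It runs $c$ stages with $p_0=1$, followed by one with $p_0=\gamma'$.

### 5.3 Theoretical Discussion

**Theorem 4.** *For every stream and every dimension:*

*(a) The deterministic pipeline has $K+c-1$ rounds, cost $c$, and error at most $\tau(e^\tau hk)^c$.*

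*(b) If $k\ge(c+2)/\gamma$ and $hk\le1/30$, sampled revisiting has at most $K+(c+1)(1+\log_2k)$ rounds, cost at most $c+\gamma$, and error at most $C\,h\sqrt T\,(h\sqrt k)^c$.*

The proof is in Appendix E. The error bound at level $j$ is $2^{j/2}$ times that at level 0. However, each positive level supplies at most one batch to any trial memory, so its effect is damped by $hk$.

**Optimality.** Combining Theorems 2–4 gives the minimax rates.

**Corollary 1.** *Let $\gamma\le1/2$ and $c+\gamma\le w\le c+1-\gamma$. Take a balanced stream with $k\ge(2c+3)C$ and $K\ge\max\{30,\log_2k\}$, and let $d\ge C\log(2M)$. Among schemes with $(2c+3)K$ rounds and cost at most $w$, the smallest error is*

$$\Theta\big(hT(hk)^c\big)\ \text{ (deterministic)},\qquad \Theta\big(h\sqrt T(h\sqrt k)^c\big)\ \text{ (randomized)}.$$

*The implied constants depend only on $c$ and $\gamma$.*

For $hT=1$, these are the rates in the abstract. Taking $c=1$ and $\gamma=1/2$ gives a separation in rounds.

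**Corollary 2.** *Take a balanced stream with $hT=1$, $\log_2T\le K\le2\log_2T$ and $T$ sufficiently large, and let $d\ge C\log(2M)$. Sampled revisiting has cost at most $3/2$, uses $O(\log T)$ rounds, and has error $O\big(1/(T\sqrt{\log T})\big)$. Every deterministic scheme of cost at most $3/2$ with this error needs more than $T/C$ rounds.*

Indeed, with $R\le T/C$, Theorem 2 gives error at least $1/(CR)\ge1/T$.

**Complexity.** Between rounds, the method needs only prefix sums and linear combinations. Each batch is finalized $O(c\log k)$ rounds after its first visit. By (1), $\hat s_a$ depends only on its own event and earlier ones, so revisiting leaks no future information into a link prediction.

## 6 CONCLUSION

For slowly varying black-box memories in logarithmic dimension, prediction and correction within a batch improve the worst-case error by at most a constant factor. On balanced streams, each additional call per event gains a factor $hk$ deterministically and $h\sqrt k$ with randomization. Neither factor can be improved.

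**Limitations and Future Work.** Our results concern the memory trajectory at fixed parameters. They do not bound training loss or average precision, and we report no experiments. Predictors that read event features directly, such as that of Gharwi et al. (2026), lie outside the black-box model. Assumption 1 excludes much longer streams, for which forgetting should be modelled. The randomized rate remains open at exactly integer costs, and for smooth modules.

## A STANDARD FACTS AND NOTATION

**Fact 1 (Newton's theorem; Lieb & Loss, 2001, Theorem 9.7).** If $n\ge3$, $\xi$ is uniform on the unit sphere of $\mathbb R^n$, $y\in\mathbb R^n$ and $t>0$, then
$$\mathbb E\|y+t\xi\|^{2-n}=\max\{\|y\|,t\}^{2-n}.$$

**Fact 2 (Erdős, 1945).** A sum of $j\ge1$ independent uniform signs, with coefficients of absolute value at least $\alpha>0$, lies in a given half-open interval of length $2\alpha$ with probability at most $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$.

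**Fact 3 (discrete Grönwall).** If $A,B\ge0$ and $E_m\le A+B\sum_{m'<m}E_{m'}$ for $1\le m\le K$, then $E_m\le A(1+B)^{m-1}\le Ae^{BK}$.

In Appendices C and D we put

$$\eta=\frac{\gamma}{4c(c+1)},\qquad \kappa=\Big\lfloor\frac{\eta\bar T}{R}\Big\rfloor .$$

Taking $C$ large makes $\kappa$ as large as needed and ensures $\kappa\ge\eta\bar T/(2R)$. Also $h\kappa\le1$.

Call an incidence *light* if its event receives at most $c$ calls. At cost at most $c+1-\gamma$, the expected number of light incidences is at least

$$2M\Big(1-\frac{c+1-\gamma}{c+1}\Big)=4c\eta N\bar T.\tag{2}$$

## B PROOF OF THEOREM 1

**Part (a).** Let $u_a$ be the increment returned in plain batching. Let $E_m$ be the maximum over nodes of $h\sum\|u_a-v_a\|$, summed over that node's incidences in the first $m$ batches, with $E_0=0$.

The trial memory of $a$ in batch $m$ is within $E_{m-1}+h\operatorname{rk}(a)$ of $x_a$. Hence $\|u_a-v_a\|\le E_{m-1}+h\pi_e$. Summing gives $E_m\le h^2\Pi+hk\sum_{m'<m}E_{m'}$, and Fact 3 applies.

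**Part (b).** Assume $hk<1$, since otherwise the bound is trivial, and put $\alpha=1-hk$. Split the memory into a first block of dimension $n=d-1$ and a last coordinate. Draw independent uniform unit vectors $\xi_{i,m}\in\mathbb R^n$ and a uniform sign $\sigma$.

For $a$ at node $i$ in batch $m$, let the first block of $F_a$ be the constant $\alpha\xi_{i,m}$. The first block $z_a$ of $x_a$ is then its pre-batch value plus $h\alpha\operatorname{rk}(a)\xi_{i,m}$.

For each event $e$, fix an incidence $a^*$ with $\operatorname{rk}(a^*)=\pi_e$, and put $\delta_e=(1-\beta)h\alpha\pi_e$. Let the last coordinate of both maps of $e$ be

$$\sigma\max\{0,\ \delta_e-\|z-z_{a^*}\|\},$$

where $z$ is the first block of the argument belonging to $a^*$. These maps are 1-Lipschitz and have norm at most $\alpha+hk=1$. The final memory of a node attaining $\Pi$ has last coordinate $\sigma(1-\beta)\alpha h^2\Pi$.

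Run the scheme on the module $F^0$ obtained by setting all last coordinates to zero. Say that a call *hits* if $\|z-z_{a^*}\|<\delta_e$. The calls of round $m$ and the pre-batch memories are jointly independent of the vectors $\xi_{\cdot,m}$. A hit requires one of these vectors to lie within $1-\beta$ of a point determined by them. By Fact 1 and Markov's inequality, each call hits with conditional probability at most $(1-\beta)^{n-2}\le\beta/W$.

Thus no call hits with probability at least $1-\beta$, and this event is independent of $\sigma$. On it, the runs on $F$ and $F^0$ coincide, so the output does not depend on $\sigma$. The mean squared error, averaged over the module, is therefore at least

$$(1-\beta)\big((1-\beta)\alpha h^2\Pi\big)^2 .$$

Finally, $(1-\beta)^{3/2}\ge1-2\beta$. ∎

## C PROOF OF THEOREM 2

Split the memory into blocks $0,\dots,c$, each of dimension $n=\lceil3+\log_2(2c^2M)\rceil$. Unused coordinates stay zero. We write $x^{(\ell)}$ for block $\ell$.

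**Classes.** Number the calls to each event by round, breaking ties in a fixed way. Let $\rho_\ell(a)$ be the round of call number $\ell+1$ to the event of $a$, or $R+1$ if there is no such call.

Let $A_0$ contain all incidences. Divide $A_\ell$ into classes according to the node and the value of $\rho_\ell$. Obtain $A_{\ell+1}$ by deleting the $\kappa$ earliest members of each class, or the whole class if it is smaller.

Since $\rho_\ell$ is nondecreasing in $\ell$, induction shows that a class with $\rho_\ell=r$ is known once the calls of round $r$ have been submitted. For $r=R+1$, it is known when the run ends. Moreover,

$$|A_0\setminus A_c|\le cN(R+1)\kappa\le2c\eta N\bar T.\tag{3}$$

**The module.** After the calls of round $r$ are submitted, draw independent uniform unit vectors $\xi^\ell_{i,r}$ in block $\ell$, for all $i$ and $\ell$. Do so once more for $r=R+1$ when the run ends. For $a$ at node $i$, write $\xi_a^\ell=\xi^\ell_{i,\rho_\ell(a)}$.

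Put $\delta_0=1/(c+1)$ and $\delta_{\ell+1}=h\kappa\delta_\ell/2$. For $\ell\ge1$, let $Q_a^\ell$ consist of block $\ell-1$ of the trial memories for $a$ in the first $\ell$ calls to its event, or in all of them if there are fewer. Define

$$F_a^{(0)}=\delta_0\xi_a^0,\qquad
F_a^{(\ell)}(x,y)=\mathbf 1[a\in A_\ell]\,\min\{\delta_\ell,\operatorname{dist}(x^{(\ell-1)},Q_a^\ell)\}\,\xi_a^\ell ,$$

with $\operatorname{dist}(\cdot,\emptyset)=\infty$. The norm is at most $\sum_\ell\delta_\ell\le1$. Each output block $\ell\ge1$ is 1-Lipschitz in a different input block, so $F$ is a module.

At the $j$-th call to an event, all blocks $\ell\ge j$ of the answer vanish. The blocks $\ell<j$ use only data fixed by that round. We can therefore answer every call when it is made, consistently with the completed module. In particular, the scheme respects its cost bound in this run.

**The true memories avoid the calls.** For $a$ at node $i$, define

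$$\tilde x_a^{(\ell)}=h\delta_\ell\sum_{r=1}^{R+1}\mu_r\xi^\ell_{i,r},\qquad
\mu_r=\#\{a'\prec a:\ a'\in A_\ell,\ \rho_\ell(a')=r\}.$$

Each $\mu_r$ is known before the vectors of round $r$ are drawn.

Fix $\ell<c$, an incidence $a$, and an index $j\le\ell+1$. Condition on the history just before the vectors of round $r=\rho_\ell(a)$ are drawn. Suppose that $a\in A_{\ell+1}$ and that the $j$-th call exists. Its point $q\in Q_a^{\ell+1}$ is already known, and $\mu_r\ge\kappa$.

Consider the partial sums of $\tilde x_a^{(\ell)}$. By Fact 1, after the term of round $r$ is added, the expected $(2-n)$-th power of the distance to $q$ is at most $(h\delta_\ell\kappa)^{2-n}$. By Fact 1 again, no later term increases this expectation. Markov's inequality gives

$$\Pr\big(\|\tilde x_a^{(\ell)}-q\|<\delta_{\ell+1}\big)\le2^{2-n}.$$

There are at most $2Mc^2$ triples $(\ell,a,j)$, so some outcome avoids all these events. Fix it.

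We claim that $x_a^{(\ell)}=\tilde x_a^{(\ell)}$ for all $a$ and $\ell$. This is immediate for $\ell=0$. If it holds for $\ell$, the minimum defining $v_a^{(\ell+1)}$ equals $\delta_{\ell+1}$ for every $a\in A_{\ell+1}$, which proves it for $\ell+1$.

**Two indistinguishable modules.** By (2) and (3), some node $i$ has at least $2c\eta\bar T$ light incidences in $A_c$. They all use $\xi^c_{i,R+1}$, which appears in no answer. Block $c$ is not an input to any map.

Negating this vector therefore leaves the run unchanged and moves the final memory of $i$ by at least $4c\eta\bar T h\delta_c$. On one of the two modules, the error is at least

$$2c\eta\bar Th\delta_c=\frac{2c\eta}{c+1}\,h\bar T\,(h\kappa/2)^c .$$

This proves the first claim.

**Smooth modules.** Now let each block have dimension $(c+2)T$. Choose $\xi^\ell_{i,r}$ only when some incidence of $i$ has $\rho_\ell=r$. Take it orthogonal to the earlier vectors $\xi^\ell_{i,r'}$ and to the trial memories in the first $\ell+1$ calls of all those incidences. This imposes fewer than $(c+2)T$ constraints, all known in round $r$. With $\lambda=1/(c+1)$, use the module

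$$F_a(x,y)=\lambda\Big(\xi_a^0+\sum_{\ell=1}^c\tanh\langle\xi_a^{\ell-1},x\rangle\,\xi_a^\ell\Big).$$

Again, the blocks $\ell\ge j$ vanish at the $j$-th call. Let $b_a^\ell$ be the coefficient of $\xi_a^\ell$ in $v_a$. Orthogonality gives $b_a^0=\lambda$ and

$$b_a^{\ell+1}=\lambda\tanh\Big(h\sum_{a'\prec a:\ \rho_\ell(a')=\rho_\ell(a)}b_{a'}^\ell\Big).$$

All arguments lie in $[0,1]$, where $\tanh t\ge t/2$. By induction, $b_a^\ell\ge0$ everywhere and $b_a^\ell\ge\lambda(\lambda h\kappa/2)^\ell$ on $A_\ell$. Negating $\xi^c_{i,R+1}$ finishes the proof as before. ∎

## D PROOF OF THEOREM 3

Use coordinates $0,\dots,c$. Put $\lambda=1/(c+1)$ and $\theta=\eta\sqrt\kappa/(3(c+1))$, and take $C$ large enough that $\theta\ge1$. Define

$$\delta_0=1,\qquad \alpha_\ell=h\lambda\delta_\ell/2,\qquad \delta_{\ell+1}=\theta\alpha_\ell .$$

Since $h\theta\le h\kappa\le1$, every $\delta_\ell$ is at most 1.

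**The module.** Draw independent uniform signs $\epsilon_a^0$ and $\epsilon^\ell_{a,z}$, for $1\le\ell\le c$ and $z\in\mathbb Z$. With $\Lambda(t)=\max\{0,1-|t|\}$, set

$$F_a^{(0)}=\lambda\epsilon_a^0,\qquad
F_a^{(\ell)}(x,y)=\lambda\delta_\ell\sum_{z\in\mathbb Z}\epsilon^\ell_{a,z}\,\Lambda\big(x^{(\ell-1)}/\delta_\ell-z\big).$$

The maps $F_a$ are i.i.d., have norm at most 1, and have Lipschitz constant at most $2\lambda\le1$.

A call with trial memory $q$ *exposes* $\epsilon_a^0$ and all signs $\epsilon^\ell_{a,z}$ with $|q^{(\ell-1)}/\delta_\ell-z|<1$. These determine the answer, and we include them in the transcript.

**Keys.** The *0-key* of $a$ is $\epsilon_a^0$. For $\ell\ge1$, its *$\ell$-key* is $\epsilon^\ell_{a,z}$, where $z$ is the integer nearest to $x_a^{(\ell-1)}/\delta_\ell$, with ties rounded up. The positions of the $\ell$-keys depend only on signs with superscript below $\ell$.

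Let $\mathcal G_\ell$ consist of the scheme's random seed and all signs other than the $\ell$-keys. We use two observations.

1. Given $\mathcal G_\ell$, the $\ell$-keys are independent uniform signs, which the scheme reads adaptively. Given also the transcript after any round, the unexposed $\ell$-keys are therefore still independent and uniform.
2. Given $\mathcal G_\ell$, coordinate $\ell$ of a memory is an affine function of the $\ell$-keys of that node's events so far. Each coefficient is at least $\alpha_\ell$, because $\Lambda\ge1/2$ on $[-1/2,1/2]$.

**Few keys are exposed prematurely.** Call $a$ *premature at $\ell<c$* if, in some round, its $(\ell+1)$-key is exposed although its $\ell$-key was unexposed at the start of that round.

Fix $\ell$ and a round, and condition on $\mathcal G_\ell$ and the previous transcript. This fixes the calls of the round. At each node, set aside the $\kappa$ earliest incidences with unexposed $\ell$-keys, or all of them if there are fewer. Every other incidence $a$ with an unexposed $\ell$-key has at least $\kappa$ such predecessors.

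A call to this $a$ exposes its $(\ell+1)$-key only if

$$|q^{(\ell)}-x_a^{(\ell)}|<\tfrac32\delta_{\ell+1}=\tfrac32\theta\alpha_\ell .$$

By the two observations and Fact 2, this has probability at most

$$\frac{\lceil3\theta/2\rceil}{\sqrt\kappa}\le\frac{3\theta}{\sqrt\kappa}=\frac{\eta}{c+1}.$$

Over all rounds, at most $NR\kappa\le\eta N\bar T$ incidences are set aside. The expected number of pairs consisting of a call and one of its incidences is at most $(c+1)N\bar T$. Thus at most $2\eta N\bar T$ incidences are premature at $\ell$ in expectation. Summing over $\ell$, at most $2c\eta N\bar T$ are premature at all.

**The remaining variance.** Suppose that $a$ is never premature and its $c$-key is exposed. Then its $c+1$ keys are first exposed in $c+1$ different rounds, so $a$ is not light.

By (2), the expected number of unexposed $c$-keys at the end is therefore at least $2c\eta N\bar T$. Some fixed node has at least $2c\eta\bar T$ of them in expectation.

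Condition on $\mathcal G_c$ and the final transcript. The output is now fixed, while each unexposed key of this node contributes variance at least $\alpha_c^2$ to its final memory. The average mean squared error is at least $2c\eta\bar T\alpha_c^2$. Since

$$\alpha_c=\frac{h\lambda}{2}\Big(\frac{h\lambda\theta}{2}\Big)^c$$

and $\theta$ is of order $\sqrt{\bar T/R}$, the theorem follows. ∎

## E PROOF OF THEOREM 4

A stage finishes batch $m$ in its round $m+J$, and successive stages are offset by $J+1$ rounds. This gives both round counts. A stage has cost $\sum_jp_j$. The deterministic pipeline therefore has cost $c$, and sampled revisiting has cost at most $c+(c+2)\gamma'=c+\gamma$.

**Part (a).** Suppose $\|u_a-v_a\|\le\varepsilon$ for all $a$. Let $D_m$ be the maximum of $\|g_a^0-v_a\|$ over batch $m$. By (1),

$$D_m\le hk\varepsilon+hk\sum_{m'<m}D_{m'},$$

so $D_m\le e^\tau hk\varepsilon$ by Fact 3. Start with $\varepsilon=1$, apply this $c$ times, and sum at most $T$ increments with weight $h$.

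**Part (b).** Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Define $f_a^j=F_a(q_a^j,q_{\bar a}^j)$, whether or not the call is made.

**Lemma 1.** *Consider a stage of sampled revisiting under the hypotheses of Theorem 4(b). Suppose that $u$ is independent of the stage's coins and that $\|u_a-v_a\|_2\le\varepsilon$ for all $a$. Put*

$$\nu=h\varepsilon\sqrt{k/\gamma'}\ \text{ if }p_0=1,\qquad \nu=h\varepsilon\sqrt{T/\gamma'}\ \text{ if }p_0=\gamma'.$$

*If $p_0=1$, then $\|g_a^0-v_a\|_2\le16e^6\nu$. If $p_0=\gamma'$, then $\|h\sum_{a'\preceq a}(g_{a'}^0-v_{a'})\|_2\le(1+32e^6)\nu$.*

*Proof.* Let $D_m^j$ be the maximum of $\|f_a^j-v_a\|_2$ over batch $m$, and put

$$E_m=\max_{m'\le m}\ \max_{0\le j\le J}2^{-j/2}D_{m'}^j .$$

These quantities are at most 2. For $j\le J$, equation (1) gives $g_a^j-v_a=X_a^j+Y_a^j$, where

$$X_a^j=\frac{Z_e^j}{p_j}(f_a^j-v_a),\qquad Y_a^j=\Big(\frac{Z_e^j}{p_j}-1\Big)(v_a-u_a).$$

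The vector $f_a^j$ depends only on $u$ and the coins of events strictly before $e$. Hence the terms $(Z_e^j/p_j-1)(f_a^j-v_a)$ of distinct events are orthogonal in $L^2$. Every rate is at least $1/k$. For any set of incidences of one node in batch $m$, it follows that

$$\Big\|\sum X_a^j\Big\|_2\le\Big(k+\sqrt{k/p_j}\Big)D_m^j\le2kD_m^j.\tag{4}$$

The terms $Y_a^j$ of distinct events are also orthogonal, and $\|Y_a^j\|_2^2\le(1/p_j-1)\varepsilon^2$.

Now expand $q_a^j-x_a$ for $a$ in batch $m$. Level 0 occurs only for earlier batches. Each of the levels $1,\dots,j+1$ occurs for at most one batch. Including the factor $h$, the contributions have the following $L^2$ bounds.

- The $Y$ terms of level 0 contribute at most $\nu$. They vanish when $p_0=1$.
- The $Y$ terms of positive levels contribute at most $h\varepsilon\big(k\sum_{t=1}^{j+1}2^t/\gamma'\big)^{1/2}\le2\cdot2^{j/2}\nu$.
- If $j=J$, the current batch uses $u$ itself. It contributes at most $hk\varepsilon\le\sqrt2\cdot2^{J/2}\nu$, because $k<2^{J+1}/\gamma'$.
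- By (4) and $\sum_{t=1}^{j+1}2^{t/2}\le5\cdot2^{j/2}$, the $X$ terms contribute at most $2hk\big(\sum_{m'<m}E_{m'}+5\cdot2^{j/2}E_m\big)$.

The Lipschitz condition gives

$$\|f_a^j-v_a\|_2^2\le\|q_a^j-x_a\|_2^2+\|q_{\bar a}^j-x_{\bar a}\|_2^2 .$$

Add the four bounds, multiply by $\sqrt2$, and divide by $2^{j/2}$. Since $E_m$ is nondecreasing in $m$, we obtain

$$E_m\le8\nu+3hk\sum_{m'<m}E_{m'}+15hkE_m .$$

As $hk\le1/30$, this implies $E_m\le16\nu+6hk\sum_{m'<m}E_{m'}$. Fact 3 gives $E_m\le16e^{6\tau}\nu\le16e^6\nu$.

If $p_0=1$, then $g_a^0=f_a^0$, which proves the first claim. If $p_0=\gamma'$, the $Y$ terms of the final sum contribute at most $\nu$. By (4), its $X$ terms contribute at most $2hk\sum_mE_m\le32e^6\nu$. ∎

The first stage has $\varepsilon=1$, and every stage uses fresh coins. By Lemma 1, the $c$ stages with $p_0=1$ produce increments of $L^2$ error at most $\big(16e^6h\sqrt{k/\gamma'}\big)^c$. The last stage therefore has output error at most

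$$(1+32e^6)\,h\sqrt{T/\gamma'}\,\Big(16e^6h\sqrt{k/\gamma'}\Big)^c\le C\,h\sqrt T\,(h\sqrt k)^c .\qquad∎$$
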